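\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\argmax}{argmax}
\newcommand{\Lp}{\overline{L}_T}
\newcommand{\Lo}{\underline{L}_T}

\title{On the Optimal Loss of a Strategic Evader against a Greedy Interdictor in Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential shortest path interdiction where the interdictor starts with no information, learns the arcs that the evader uses, and in each round blocks $k$ most vital arcs of the network he knows. The evader is fully informed and minimizes her total cost over $T$ rounds. We solve her problem up to constant factors, for every horizon, in dense random networks with $n$ nodes and independent uniform arc costs, provided that $\ln^7 n\le k\le n/\ln^7 n$. In units where the shortest path costs about $\ln n$ and an informed interdictor enforces $\Theta(k)$, her optimal average loss under worst-case tie-breaking is, with high probability,
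\[
\Theta\big(\ln n+\min\{T,k^2/T\}+\min\{T/n,k\}\big).
\]
For $k^2/\ln n\ll T\ll n\ln n$ it is $(1+o(1))\ln(n\min\{T,n\})$ under every tie-breaking rule, so the budget has no first-order effect. The main tool is a polynomial-time evasion policy that plants decoy bottlenecks and can mislead the interdictor for $\Theta(nk)$ rounds. In contrast, if also $k\le n^{1/10}$ and ties are broken against her, a greedy evader pays the full-information value in all but $O(k^2)$ rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

In shortest path interdiction an \emph{evader} travels from a source to a destination, and an \emph{interdictor} removes at most $k$ arcs to make her trip as expensive as possible \cite{BGV,IW}. An optimal set of arcs is called a set of \emph{$k$ most vital arcs}. In applications such as border patrol the interdictor rarely knows the network. He discovers it by watching the evader.

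Borrero, Prokopyev and Saur\'e \cite{BPS16,BPS19} model this situation as a repeated game; see also \cite{YBPS} for weaker feedback. Their interdictor is \emph{greedy}: in each round he solves the interdiction problem for the network seen so far. Against an evader who always takes the cheapest available path, this policy reaches the full-information value after finitely many rounds and has several optimality properties.

Ketkov and Prokopyev \cite{KP} ask what the evader gains by planning ahead. They show that her problem is $NP$-hard for two rounds with arbitrary initial information, and they derive necessary optimality conditions for two rounds without initial information. For longer horizons they propose a two-step look-ahead heuristic. On random networks it tends to beat greedy evasion more often as $k$ and $T$ grow. These results leave open what a good long-term evasion policy looks like, and whether its advantage in a typical network is marginal or decisive.

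We answer both questions for large random networks of the ``uniform'' type used in \cite{KP}, with continuous costs and no initial information. The advantage is decisive. The evader chooses which subnetwork the interdictor sees, and hence which optimization problem he solves. By first revealing some expensive routes, she makes him spend his whole budget on a long sequence of false bottlenecks. She passes each of them cheaply at the price of revealing one more arc between two shortest path trees.

Several earlier works are related. Gan et al.\ \cite{Gan} and Birmpas et al.\ \cite{Bir} study followers who mislead a learning leader by imitating false payoffs; in our setting every reported cost is true. Janson \cite{Jan} determines distances in complete graphs with random weights, and we use his analysis of Dijkstra's algorithm. Gerke, Mezei and Sorkin \cite{GMS} show, for undirected complete graphs, that the $t$-th successive edge-disjoint shortest path costs about $2t+\ln n$ in our units. This describes the arc-disjoint policy, which we use only for $T\le k$. One component of our decoy is the directed T-fractal of Fluschnik et al.\ \cite{FHNN}, who use it for kernelization lower bounds. Joining two selector gadgets by a complete bipartite graph is familiar from lower bounds for fault-tolerant distance preservers \cite{BGPV}. In those works the network and its costs can be designed freely. Here the structure has to be found in a given random network, revealed through feasible evasions, and paid for.

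The contribution and structure of the paper are as follows. All statements about random networks assume $\ln^7 n\le k\le n/\ln^7 n$ and hold with high probability.
\begin{itemize}
\item In Section~\ref{sec:model}, we describe the model and state the main theorem. It gives the order of the evader's optimal loss for every horizon, and the leading constant for $k^2/\ln n\ll T\ll n\ln n$.
\item In Section~\ref{sec:decoy}, we define decoy networks and give an evasion policy that exploits them against every greedy interdictor. This part is deterministic.
\item In Section~\ref{sec:embed}, we find an inexpensive decoy in a random network.
\item In Section~\ref{sec:opt}, we prove matching lower bounds. It follows that the worst-case regret of greedy interdiction in these networks is $\Theta(nk^2)$.
\item In Section~\ref{sec:greedy}, we show that for $k\le n^{1/10}$, against the semi-oracle of \cite{KP}, greedy evasion is suboptimal by a factor $\Theta(k/\ln n)$ over a wide range of horizons. We also give a weaker upper bound that remains valid under noisy cost feedback.
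\end{itemize}
Section~\ref{sec:concl} contains concluding remarks.

\medskip\noindent\textbf{Notation.} Let $G=(V,A)$ be a directed network with arc costs $c_a\ge0$, source $s$ and destination $f$. Paths are simple, and $\ell(P)$ is the cost of path $P$. For $A'\subseteq A$, let $z(A')$ be the least cost of an $s$--$f$ path in $(V,A')$, with $z(A')=\infty$ if there is none. The \emph{full-information value} is $z^*=\max\{z(A\setminus I):|I|\le k\}$. We write ``w.h.p.''\ for ``with probability tending to one as $n\to\infty$'', and $x\ll y$ for $x=o(y)$. The budget $k$ and horizon $T$ may depend on $n$. Implicit constants are absolute unless a subscript says otherwise.

\section{Mathematical Model}\label{sec:model}

We use the model of \cite{KP} with $A_0=\emptyset$. Round $t\in\{1,\dots,T\}$ proceeds as follows.
\begin{enumerate}
\item The interdictor blocks, for this round only, a set
\begin{equation}\label{eq:greedy}
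I_t\in\argmax\{z(A_{t-1}\setminus I): I\subseteq A_{t-1},\ |I|\le k\}.
\end{equation}
\item The evader sees $I_t$, takes an $s$--$f$ path $P_t\subseteq A\setminus I_t$, and loses $\ell(P_t)$.
\item The interdictor learns the arcs of $P_t$ and their costs, so that $A_t=A_{t-1}\cup P_t$.
\end{enumerate}
The evader knows $G$, $k$ and $T$, and minimizes $\sum_t\ell(P_t)$. A \emph{greedy interdictor} is any rule for choosing among the optimal sets in \eqref{eq:greedy}. The rule may depend on $G$ and on the evader's policy. An example is the \emph{greedy semi-oracle} of \cite{KP}, who picks an optimal set that maximizes her loss in the current round.

\begin{definition}
The \emph{pessimistic value} $\Lp$ is the least total loss that a single evasion policy guarantees against all greedy interdictors. The \emph{optimistic value} $\Lo$ is the least total loss over all plays that satisfy \eqref{eq:greedy}.
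\end{definition}

For each particular tie-breaking rule, the optimal loss lies between $\Lo$ and $\Lp$. Except in Example~\ref{ex} and Section~\ref{sec:decoy}, we make two assumptions.

\medskip
\textbf{A1.} A constant $p\in(0,1]$ is fixed, $|V|=n$, and $s,f$ are fixed nodes. Each ordered pair of distinct nodes is an arc with probability $p$, and arc costs are uniform on $[0,pn]$, all independently.

\textbf{A2.} $\ln^7 n\le k\le n/\ln^7 n$.
\medskip

The interval $[0,pn]$ only fixes the unit of cost. We generate $G$ by giving every ordered pair an independent cost uniform on $[0,n]$ and keeping the pairs of cost at most $pn$. Our constructions use only arcs of cost $o(n)$, so we may carry them out in the complete network. We will see that $z^*=\Theta(k)$ w.h.p.

\begin{theorem}\label{thm:main}
Under \textup{A1} and \textup{A2}, the following hold w.h.p.
\begin{enumerate}
\item[(i)] For every sequence of horizons $T\ge1$,
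\begin{equation}\label{eq:law}
\frac{\Lp}{T}=\Theta\Big(\ln n+\min\Big\{T,\frac{k^2}{T}\Big\}+\min\Big\{\frac Tn,k\Big\}\Big).
\end{equation}
If $T\ge k^2/\ln n$, then the same holds for $\Lo$.
\item[(ii)] If $k^2/\ln n\ll T\ll n\ln n$, then both $\Lo$ and $\Lp$ equal $(1+o(1))\,T\ln(n\min\{T,n\})$.
\end{enumerate}
\end{theorem}

Thus the average loss is not monotone in the horizon. It rises to order $k$ at $T=k$, falls again, and returns to order $k$ only when $T$ is of order $nk$. The policies behind the upper bounds take polynomial time per round and never solve an interdiction problem.

\begin{example}\label{ex}
Let $k=1$, and suppose that the evader first reveals a path with $N$ arcs, each of which has a separate hidden bypass. The interdictor cuts the path, and she takes the bypass of the blocked arc. In the next round he must cut a different arc, and so on. For $N$ rounds he disconnects the network that he knows, and each time she gets through. $\square$
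\end{example}

This scheme has two defects. Each trip has about $N$ arcs, and it lasts for at most $n$ rounds. The next section repairs both.

\section{Decoy Policy for the Strategic Evader}\label{sec:decoy}

The cheap trips will descend an out-tree rooted at $s$, cross one new arc, and ascend an in-tree rooted at $f$. The interdictor could stop all of them by cutting near a root. To prevent this, we attach each tree to a gadget with $N$ possible cut positions. We then add expensive paths that make him prefer the $N^2$ pairs of positions in an order chosen by the evader.

Let $N=2^q$ with $q\ge1$. A \emph{link} is a path whose interior nodes belong to no other part of the construction. A \emph{decoy of order $N$} is a subnetwork of $G$ made of the following parts.

\medskip\noindent\textbf{Trees and bridges.} There is an out-tree rooted at $s$ on a node set $U$, and an in-tree rooted at $f$ on a disjoint set $W$. They are partitioned into \emph{blocks} $U_0,\dots,U_{N-1}$ and $W_0,\dots,W_{N-1}$. The roots are in the blocks with index $0$, and the index of a parent never exceeds that of its child. A tree arc between blocks with indices $a<b$ has \emph{span} $[a,b]$. In each tree these arcs are partitioned into \emph{classes}, so that the spans within a class are pairwise disjoint.

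For every pair $(i,j)$ there is one arc from $U_i$ to $W_j$, called a \emph{bridge}. Together with the two tree paths it forms the \emph{bridge path} $R_{ij}$ from $s$ to $f$.

\medskip\noindent\textbf{Rails.} Put $x_0=s$ and $x_N=f$, and take new nodes $x_1,\dots,x_{N-1}$. For every dyadic interval $[a,b]=[u2^h,(u+1)2^h]\subseteq[0,N]$, where $u,h\ge0$ are integers, there is a \emph{fast} link from $x_a$ to $x_b$. The links with a common $h$ form an $s$--$f$ path. These $q+1$ paths make up the T-fractal of \cite{FHNN}.

For every class $\{(u_1,w_1),\dots,(u_d,w_d)\}$ of the out-tree, with spans $[a_1,b_1],\dots,[a_d,b_d]$ in increasing order, there is a further $s$--$f$ path
\[
x_0\Rightarrow x_{a_1}\Rightarrow u_1\to w_1\Rightarrow x_{b_1}\Rightarrow x_{a_2}\Rightarrow u_2\to w_2\Rightarrow\cdots\Rightarrow x_{b_d}\Rightarrow x_N .
\]
Here $\to$ is a tree arc and $\Rightarrow$ is a new \emph{slow} link, omitted if its ends coincide. We call the paths of both kinds \emph{$x$-rails}. The part of an $x$-rail between two consecutive $x$-nodes is a \emph{segment}. Every segment leads from a lower to a higher index.

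The \emph{$y$-rails} are built from the in-tree in the same way, with all directions reversed. They use $y_0=f$, $y_N=s$ and new nodes $y_1,\dots,y_{N-1}$, and their segments lead from higher to lower indices.

Let $r\le k$ be the total number of $x$- and $y$-rails. We add $k-r$ links from $s$ to $f$, called \emph{padding rails}. Thus there are exactly $k$ rails, and they are arc-disjoint.

\medskip\noindent\textbf{Ruler and taps.} The \emph{ruler} is a chain of $N$ links through new nodes $h_0,h_1,\dots,h_N$. For each $j\in\{0,\dots,N-1\}$ there is a link from $y_{j+1}$ to $h_0$. For each $i\in\{0,\dots,N-1\}$ there is a link from one of $h_0,\dots,h_N$ to $x_{i+1}$. These $2N$ links are the \emph{taps}.

Let $d_i$ be the distance from $x_{i+1}$ to $f$ along fast links, and let $d'_j$ be the distance from $s$ to $y_{j+1}$ along fast links. The \emph{steering path} $Q_{ij}$ follows a shortest fast path from $s$ to $y_{j+1}$, the tap to $h_0$, the ruler as far as needed, the tap to $x_{i+1}$, and a shortest fast path to $f$. Its cost is
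\[
v_{ij}=\alpha_i+\beta_j,
\]
where $\beta_j$ is the cost of the part before $h_0$ and $\alpha_i$ is the cost of the rest.

\begin{definition}
A decoy is \emph{calibrated} if the following conditions hold.
\begin{enumerate}
\item[(D1)] Every slow link costs at least as much as every $d_i$ and every $d'_j$.
\item[(D2)] Every padding rail and every bridge path costs less than $v_{00}$. So does every path made of at most $r$ segments and at most $2q(r+1)+r$ further fast links.
\item[(D3)] $v_{ij}$ is strictly increasing in the lexicographic order of $(i,j)$.
\end{enumerate}
\end{definition}

Given a set of arcs $I$, we say that a path is \emph{hit} if it contains an arc of $I$. Split the sequence $0,\dots,N$ between $a$ and $a+1$ whenever the fast link from $x_a$ to $x_{a+1}$ is hit, and call the pieces \emph{runs}. The first lemma is a variant of the distance estimates in \cite{FHNN}.

\begin{lemma}\label{lem:short}
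Suppose that $a<b$ lie in one run, and that $w$ hit fast links have both ends in this run. Then there is a path from $x_a$ to $x_b$ made of at most $2q+w$ fast links that are not hit.
\end{lemma}
\begin{proof}
Decompose $[a,b]$ into at most $2q$ dyadic intervals. As long as the link of some interval is hit, replace the interval by its two halves. This is possible because no link of a unit interval inside the run is hit. Each step adds one interval and disposes of a different hit link.
\end{proof}

Next, we show that the interdictor has very little freedom once he knows the rails.

\begin{lemma}\label{lem:position}
Consider a calibrated decoy. Suppose that $|I|\le k$, and that $I$ hits every $s$--$f$ path of cost less than $v_{00}$ in the union of the rails. Then $I$ hits exactly one fast link of the form $x_i\Rightarrow x_{i+1}$ and exactly one of the form $y_{j+1}\Rightarrow y_j$. For these $i$ and $j$, it hits neither $R_{ij}$ nor $Q_{ij}$.
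\end{lemma}
\begin{proof}
By (D2) every padding rail is hit, so at most $r$ arcs of $I$ lie on the other rails. In particular, there are at most $r+1$ runs.

Suppose that some $x$-rail is not hit. In each run that it visits, replace its part between its first and last $x$-node by the path from Lemma~\ref{lem:short}. The resulting $s$--$f$ path is not hit, and it consists of at most $r$ segments and at most $2q(r+1)+r$ fast links. By (D2) this contradicts the hypothesis. The same argument applies to the $y$-rails. Hence $I$ contains exactly one arc of each of the $k$ rails and no other arc. This proves the first claim.

There are now two runs, $\{0,\dots,i\}$ and $\{i+1,\dots,N\}$. Every $x$-rail has one segment from some $x_a$ to some $x_b$ with $a\le i<b$. If this segment were not hit, Lemma~\ref{lem:short} would extend it to an $s$--$f$ path that gives the same contradiction. So this segment is hit, and no other segment of the rail is.

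Consequently, no fast link between $x$-nodes with indices above $i$ is hit. Also, $I$ contains no tree arc inside $U_0\cup\dots\cup U_i$, since such an arc lies either on no rail or on a segment that ends at an index at most $i$. The symmetric statements hold for $j$. Finally, bridges, taps and the ruler lie on no rail. Thus $I$ misses $R_{ij}$ and $Q_{ij}$.
\end{proof}

We call $(i,j)$ the \emph{position} of $I$.

\begin{lemma}\label{lem:value}
Consider a calibrated decoy and a pair $(i,j)$. Let $D$ be the set of arcs of the decoy, where only the bridges lexicographically larger than $(i,j)$ are kept. Then there is a set $I$ of $k$ rail arcs with $z(D\setminus I)\ge v_{ij}$.
\end{lemma}
\begin{proof}
Regard each link as a single arc. Let
\[
S=\{x_0,\dots,x_i\}\cup\bigcup_{a\le i}U_a\ \cup\ \{y_{j+1},\dots,y_N\}\cup\bigcup_{b>j}W_b ,
\]
and let $S'$ consist of the other nodes outside the ruler. Then $s\in S$ and $f\in S'$. Each rail passes from $S$ to $S'$ exactly once, and we let $I$ block this passage.

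Every tree arc from $S$ to $S'$ joins two blocks, so it lies on a rail and is blocked. A kept bridge $(i',j')$ has either $i'>i$, and then its tail is in $S'$, or $j'>j$, and then its head is in $S$. Thus no arc of $D\setminus I$ leads from $S$ to $S'$.

It follows that every $s$--$f$ path in $D\setminus I$ visits the ruler. It does so only once, because the ruler can be entered only at $h_0$. Before the ruler the path stays in $S$, so it enters from some $y_{j'+1}$ with $j'\ge j$. It must leave the ruler into $S'$, hence into some $x_{i'+1}$ with $i'\ge i$.

Only fast and slow links leave $x_1,\dots,x_{N-1}$. Therefore the part after $x_{i'+1}$ either consists of fast links or contains a slow link. By (D1) it costs at least $d_{i'}$. Symmetrically, the part before $y_{j'+1}$ costs at least $d'_{j'}$. The path therefore costs at least $v_{i'j'}$, which is at least $v_{ij}$ by (D3).
\end{proof}

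\medskip\noindent\textbf{Algorithm 1 (decoy policy).} In the first $k$ rounds, traverse the $k$ rails. In each later round, let $(i,j)$ be the lexicographically largest pair whose bridge path has not been used, and let $(i',j')$ be the position of $I_t$. If $(i',j')=(i,j)$, traverse $R_{ij}$. Otherwise, traverse $Q_{i'j'}$.

\begin{proposition}\label{prop:policy}
Suppose that $G$ contains a calibrated decoy of order $N$ and that $k\le T\le N^2$. Then Algorithm~1 is feasible against every greedy interdictor. It uses each rail once, uses steering paths in at most $3N$ rounds, and uses distinct bridge paths in all other rounds.
\end{proposition}
\begin{proof}
The rails are arc-disjoint and $A_0=\emptyset$, so no rail is blocked when its turn comes. In a later round, $A_{t-1}$ contains all rails and is contained in the set $D$ of Lemma~\ref{lem:value}. By \eqref{eq:greedy},
\begin{equation}\label{eq:cur}
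z(A_{t-1}\setminus I_t)\ge v_{ij}\ge v_{00}.
\end{equation}
Hence Lemma~\ref{lem:position} applies, the position $(i',j')$ exists, and the prescribed path is not blocked.

If $(i',j')$ were larger than $(i,j)$, then $R_{i'j'}$ would be known and unblocked. This contradicts \eqref{eq:cur} and (D2). If $(i',j')$ is smaller, then $\ell(Q_{i'j'})<v_{ij}$ by (D3), so \eqref{eq:cur} shows that $Q_{i'j'}\not\subseteq A_{t-1}$. Such a round reveals a new tap or a new link of the ruler, and there are only $3N$ of these. Since $T\le N^2$, the bridges do not run out.
\end{proof}

\section{Decoys in Random Networks}\label{sec:embed}

Condition (D3) requires $N^2$ distinct values $v_{ij}$. To keep the steering paths affordable, these values must be very close to each other. We therefore need links whose costs are prescribed with high precision. Let $C=10^6$.

\begin{lemma}\label{lem:link}
Let $Z^+$ and $Z^-$ be disjoint sets of $\lceil n/3\rceil$ nodes each, and call the other nodes terminals. Suppose that the arcs with an end in $Z^+\cup Z^-$ have independent costs, with $c_a$ uniform on $[\theta_a,n]$. Here $0\le\theta_a\le2\ln n$, and $\theta_a=0$ if neither end is a terminal.

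Requests $(x,y,\lambda,\delta)$, with distinct terminals $x$ and $y$, arrive one at a time and may depend on the answers to earlier requests. Suppose that they always satisfy the following:
\begin{enumerate}
\item[(L1)] there are $o(n/\ln n)$ requests, each with $C\ln n\le\lambda\le pn-1$ and $(\ln n)/n\le\delta\le1$;
\item[(L2)] the sum of $1/\delta$ over all requests is at most $n/C$;
\item[(L3)] for each terminal, the sum of $1/\lambda$ over the requests involving it is at most $1/C$.
\end{enumerate}
Then a polynomial-time procedure w.h.p.\ answers every request with an $x$--$y$ path of cost in $[\lambda,\lambda+\delta]$. The interiors of these paths are nonempty, pairwise disjoint, and contained in $Z^+\cup Z^-$.
\end{lemma}
\begin{proof}
Expose the costs inside $Z^+$ and inside $Z^-$, and call such an arc \emph{light} if it costs at most $2\cdot10^4$. With probability at least $1-4^ne^{-2n}$, any two disjoint sets of at least $n/100$ nodes in $Z^+$ are joined by a light arc in each direction, and likewise in $Z^-$. Assume this from now on.

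Let $Z'$ be $Z^+$ with any $o(n)$ nodes removed. Call a node of $Z'$ \emph{good} if it reaches more than $n/100$ nodes by light paths in $Z'$ with at most $\log_2n$ arcs. We claim that fewer than $n/100$ nodes of $Z'$ are not good. We use the standard device of removing a largest non-expanding set; see, e.g., \cite{Kri}.

Let $B\subseteq Z'$ be a largest set that has at most $n/50$ nodes and at most $|B|$ light out-neighbors in $Z'\setminus B$. More than $n/100$ nodes of $Z'\setminus B$ receive no light arc from $B$, so $|B|<n/100$. If $X\subseteq Z'\setminus B$ and $0<|X|\le n/100$, then $X$ has more than $|X|$ light out-neighbors in $Z'\setminus(B\cup X)$. Otherwise $B\cup X$ would contradict the choice of $B$. Hence a ball around any node in $Z'\setminus B$ doubles at each step until it has more than $n/100$ nodes. This proves the claim. The same holds in $Z^-$ with directions reversed.

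To answer a request, remove the nodes used by earlier answers and proceed as follows.
\begin{enumerate}
\item Expose previously unexposed arcs from $x$ to good nodes of $Z^+$, one by one, until an arc $(x,x')$ of cost at most $\lambda/4$ appears. Likewise find an arc $(y',y)$ of cost at most $\lambda/4$ from a good node of $Z^-$. Each trial succeeds with probability at least $(\lambda/4-2\ln n)/n\ge\lambda/(8n)$.
\item Fix light paths with at most $\log_2n$ arcs from $x'$ to more than $n/100$ nodes $u$, and from more than $n/100$ nodes $w$ to $y'$. Each costs at most $\lambda/8$. For a pair $(u,w)$, the resulting paths from $x$ to $u$ and from $w$ to $y$ have total cost $g_{uw}\le3\lambda/4$. Expose previously unexposed arcs $(u,w)$ until one has $g_{uw}+c_{uw}\in[\lambda,\lambda+\delta]$. Each trial succeeds with probability $\delta/n$.
\end{enumerate}
Each answer has $O(\ln n)$ nodes, so by (L1) only $o(n)$ nodes are ever removed. It remains to show that the unexposed arcs do not run out. If they do, we continue the count with fictitious trials.

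Consider a sequence of searches in which each trial of search $i$ succeeds with conditional probability at least $\pi_i\ge\pi$. Suppose that $\pi_i$ is fixed when search $i$ starts and that $\sum_i1/\pi_i\le E$. A geometric variable $X$ with parameter $\pi_i$ satisfies
\[
\mathbb E\,e^{\pi X/2}\le\big(1-\pi/(2\pi_i)\big)^{-1}\le e^{\pi/\pi_i}.
\]
By successive conditioning and Markov's inequality, the total number of trials is less than $4E$ with probability at least $1-e^{-\pi E}$.

For step~1 at a given terminal, (L1) and (L3) allow $\pi=C\ln n/(8n)$ and $E=8n/C$. Thus fewer than $n/10$ of its arcs are exposed, except with probability $1/n$. The same estimate holds conditionally on the history before its first request, and only $o(n)$ terminals receive requests. So w.h.p.\ step~1 never fails. For step~2, (L1) and (L2) allow $\pi=(\ln n)/n^2$ and $E=n^2/C$. Thus w.h.p.\ fewer than $4n^2/C<(n/100)^2$ arcs are exposed in total, and step~2 never fails.
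\end{proof}

We will repeatedly use the following bound for $h$ independent costs uniform on $[0,n]$:
\begin{equation}\label{eq:simplex}
\Pr(c_1+\dots+c_h\le x)\le\frac{(x/n)^h}{h!}.
\end{equation}

\begin{proposition}\label{prop:upper}
Assume \textup{A1} and \textup{A2}, fix $\varepsilon\in(0,1/10]$, and let $k\le T\le nk$. Then w.h.p.\ one can find in polynomial time a calibrated decoy for which the total loss of Algorithm~1, against every greedy interdictor, is at most
\[
(1+3\varepsilon)\,T\ln(n\min\{T,n\})+O_\varepsilon\big(k^2+T+T^2/n\big).
\]
\end{proposition}
\begin{proof}
Let $N=2^q$ satisfy $T\le N^2<4T$, and put $m=\lfloor\min\{\sqrt{nT},\varepsilon n\}\rfloor$. By A2,
\begin{equation}\label{eq:N}
\ln^{3.5}n\le N\le 2n/\ln^{3.5}n\qquad\text{and}\qquad m/N\to\infty .
\end{equation}

\emph{Step 1: trees.} Run Dijkstra's algorithm from $s$ in $V\setminus\{f\}$ until its tree has $m$ nodes, and call this node set $U$. Then run it backwards from $f$ in $V\setminus U$ to obtain $W$ with $|W|=m$.

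Suppose that the first tree has $i$ nodes and radius $x$. The arcs $(u,v)$ from the tree to the remaining nodes are then independent, each conditioned only on $c_{uv}>x-\operatorname{dist}(s,u)$. The excess over this threshold is uniform on an interval that starts at $0$ and has length at most $n$. There are at least $i(n-2m)$ such arcs. So the next increment of the radius is stochastically dominated by an exponential variable with mean $1/((1-2\varepsilon)i)$. The same holds for the second tree. By Chebyshev's inequality, w.h.p.\ both radii are at most
\[
\rho=(1+3\varepsilon)\ln m\le2\ln n .
\]

Put $h=\lceil10\ln n\rceil$. By \eqref{eq:simplex}, the expected number of paths with $h$ arcs and cost at most $2\ln n$ is at most $n(2\ln n)^h/h!=o(1)$. The same expression bounds the probability that some node has $h$ outgoing arcs of cost at most $2\ln n$, and likewise for incoming arcs. Hence w.h.p.\ both trees have depth and degrees $O(\ln n)$.

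From now on we condition on two trees with these properties, including their arc costs. The arcs that lie neither inside $U$ nor inside $W$ remain independent. Each is uniform on some $[\theta_a,n]$ with $\theta_a\le\rho$, and $\theta_a=0$ if it has no end in $U\cup W$. For an arc $a=(u,w)$ from $U$ to $W$ we have $\operatorname{dist}(s,u)+\theta_a\le\rho$.

\emph{Step 2: blocks and classes.} List each tree in depth-first preorder, and cut the list into $N$ consecutive blocks with at least $m/(2N)$ nodes each. A tree arc between an initial part of the list and the rest is incident to the path that joins the root to the last node of that part. So there are $O(\ln^2n)$ such arcs, and every index lies in $O(\ln^2n)$ spans. Coloring the spans greedily from left to right gives $O(\ln^2n)$ classes. Thus $r=O(\ln^2n)$, and in particular $r<k$.

\emph{Step 3: bridges.} Choose as bridge $(i,j)$ the arc from $U_i$ to $W_j$ with the least excess $c_a-\theta_a$, and call this excess $\xi_{ij}$. Then
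\begin{equation}\label{eq:bridge}
\ell(R_{ij})\le2\rho+\xi_{ij}.
\end{equation}
The $\xi_{ij}$ are independent. Each is dominated by an exponential variable with mean $\mu=4nN^2/m^2=O_\varepsilon(1+T/n)$. By Chebyshev's inequality, a union bound and \eqref{eq:N}, w.h.p.
\begin{equation}\label{eq:xi}
\sum_{i,j}\xi_{ij}\le2N^2\mu=O_\varepsilon(T+T^2/n),\qquad \max_{i,j}\xi_{ij}\le3\mu\ln n=o(N).
\end{equation}

\emph{Step 4: links.} Outside $U\cup W$ there is room for the new nodes $x_a,y_a,h_a$ and for two further sets $Z^+,Z^-$ as in Lemma~\ref{lem:link}. Put
\[
M=10C(k+N),\qquad \delta_0=2CN/n,\qquad \sigma=2N\delta_0+2 .
\]
By \eqref{eq:N}, for large $n$ we have $(\ln n)/n\le\delta_0\le1$ and $\sigma\le M=o(n)$.

First request all links other than the taps, with tolerance $\delta=1$. Use $\lambda=\ln^3n$ for fast links, $\lambda=2\ln^4n$ for slow links, and $\lambda=M$ for padding rails and links of the ruler. This fixes $d_i$ and $d'_j$. By binary expansion, each of them is at most $q(\ln^3n+1)\le2\ln^4n$.

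Next request the taps. The tap from $y_{j+1}$ has tolerance $\delta_0$. The tap into $x_{i+1}$ has tolerance $1$ and starts at $h_{\lfloor i\sigma/M\rfloor}$. Their values of $\lambda$ are chosen so that
\begin{equation}\label{eq:tune}
\beta_j\in[\,2M+2j\delta_0,\ 2M+(2j+1)\delta_0\,],\qquad \alpha_i\in[\,3M+i\sigma,\ 3M+i\sigma+1\,].
\end{equation}
The ruler from $h_0$ to $h_{\lfloor i\sigma/M\rfloor}$ costs between $i\sigma-M$ and $i\sigma+N$. Hence every tap has $M\le\lambda\le4M$.

We check the hypotheses of Lemma~\ref{lem:link}. There are $O(k+rN)=o(n/\ln n)$ requests, so (L1) holds. The sum in (L2) is $N/\delta_0+o(n)=n/(2C)+o(n)$. A terminal meets at most $2r$ fast or slow links, which contribute $o(1)$ to (L3). It meets at most $k+2N+2$ other links, which contribute at most $3/(10C)$. So w.h.p.\ all links are found.

\emph{Step 5: calibration.} Condition (D1) holds by the choice of the slow links. By \eqref{eq:tune}, the $\beta_j$ are strictly increasing, and
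\[
\beta_{N-1}-\beta_0\le2N\delta_0<\sigma-1\le\alpha_{i+1}-\alpha_i .
\]
This gives (D3). For (D2), note that $v_{00}\ge5M$. Padding rails cost at most $M+1$, and bridge paths cost $o(M)$ by \eqref{eq:bridge} and \eqref{eq:xi}. A segment costs $O(\ln^4n)$ and a fast link costs $O(\ln^3n)$. So the remaining paths in (D2) cost $O(\ln^6n)=o(k)$.

\emph{Step 6: total loss.} Apply Proposition~\ref{prop:policy}. The rails cost
\[
O(kM+rN\ln^4n)=O(k^2+kN).
\]
A steering path costs $O(M+N\sigma)=O(k+N+N^3/n)$, so all steering rounds together cost $O(kN+T+T^2/n)$. The bridge rounds cost at most $2\rho T+O_\varepsilon(T+T^2/n)$. The claim follows from $kN\le k^2+4T$ and $m^2\le n\min\{T,n\}$.
\end{proof}

\section{Analysis of the Optimal Loss}\label{sec:opt}

We first locate the full-information value. W.h.p.\ at most $k$ arcs leaving $s$ cost at most $k/2$, and blocking them gives $z^*\ge k/2$. Conversely, let $1\le J\le k+1$. Lemma~\ref{lem:link}, with $\lambda=C(J+\ln n)$ and $\delta=1$, shows that w.h.p.
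\begin{equation}\label{eq:disjoint}
G\text{ has $J$ arc-disjoint $s$--$f$ paths, each of cost at most }C(J+\ln n)+1 .
\end{equation}
Taking $J=k+1$, we obtain w.h.p.
\begin{equation}\label{eq:zstar}
k/2\le z^*\le2Ck .
\end{equation}

The next observation is the argument behind finite regret in \cite{BPS16}. It applies to any evader.

\begin{lemma}\label{lem:new}
If the interdictor is greedy and $\ell(P_t)<z^*$, then $P_t$ contains an arc outside $A_{t-1}$.
\end{lemma}
\begin{proof}
Let $I^*$ be a set of $k$ most vital arcs of $G$. The set $I^*\cap A_{t-1}$ is feasible in \eqref{eq:greedy}, so $z(A_{t-1}\setminus I_t)\ge z(A_{t-1}\setminus I^*)\ge z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} If $T\le k$, the evader traverses in turn the paths from \eqref{eq:disjoint} with $J=T$. They are never blocked, and her average loss is $O(T+\ln n)$. If $k\le T\le nk$, she uses Proposition~\ref{prop:upper} with $\varepsilon=1/10$. If $T\ge nk$, she takes a shortest available path, which costs at most $z^*=O(k)$. This proves the upper bound in \eqref{eq:law}.

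In the range of part (ii) we have $k\le T\le nk$ and $k^2+T+T^2/n=o(T\ln n)$. Since $\varepsilon$ is arbitrary, Proposition~\ref{prop:upper} gives the upper bound there as well.

\emph{The logarithmic term.} Let $T'=\min\{T,n\}$ and $x=\ln(nT')-2\ln\ln n$. By \eqref{eq:simplex}, the expected number of $s$--$f$ paths of cost at most $x$ is at most
\[
\sum_{h\ge1}n^{h-1}\frac{(x/n)^h}{h!}\le\frac{e^x}{n}=\frac{T'}{\ln^2n}.
\]
So w.h.p.\ there are at most $T/\ln n$ of them. Since $x<z^*$, Lemma~\ref{lem:new} shows that each is used at most once. Hence
\[
\Lo\ge(1-o(1))\,T\ln(nT'),
\]
which also completes the proof of (ii).

\emph{The term $\min\{T/n,k\}$.} We may assume $T\ge n$, since otherwise this term is less than $\ln n$. Let $x=\frac14\min\{T/n,k\}<z^*$. W.h.p.\ at most $2nx\le T/2$ arcs cost at most $x$. By Lemma~\ref{lem:new}, every round with loss at most $x$ reveals a new arc of this kind. Hence $\Lo\ge Tx/2$.

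\emph{The term $\min\{T,k^2/T\}$.} This term equals $\tau^2/T$, where $\tau=\min\{T,k\}$. It is at most $\ln n$ if $T\ge k^2/\ln n$, which proves the claim about $\Lo$ in (i). It is also at most $\ln n$ if $\tau\le\ln n$, so assume $\tau>\ln n$. In the first $\tau$ rounds the interdictor knows fewer than $k$ arcs leaving $s$. Blocking all of them gives the value $\infty$ in \eqref{eq:greedy}, so it is a greedy choice. It forces the evader to use $\tau$ distinct arcs leaving $s$. W.h.p.\ at most $\tau/2$ such arcs cost at most $\tau/4$. Hence $\Lp\ge\tau^2/8$.
\end{proof}

Define the interdictor's \emph{regret} as $\sum_{t\le T}(z^*-\ell(P_t))$.

\begin{corollary}\label{cor:regret}
Under \textup{A1} and \textup{A2}, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Every play of a greedy interdictor has $O(nk)$ rounds with loss below $z^*$, and regret $O(nk^2)$.
\item[(ii)] For a small absolute constant $c>0$ and $T=\lfloor cnk\rfloor$, one evasion policy has loss at most $z^*/2$ in at least $T/2$ rounds, and causes regret $\Omega(nk^2)$, against every greedy interdictor.
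\end{enumerate}
\end{corollary}
\begin{proof}
W.h.p.\ there are $O(nk)$ arcs of cost at most $2Ck$, so (i) follows from \eqref{eq:zstar} and Lemma~\ref{lem:new}. For small $c$, Theorem~\ref{thm:main} gives $\Lp/T\le k/8\le z^*/4$, which implies (ii).
\end{proof}

\begin{remark}\label{rem:guard}
The long delay is caused by the greedy rule, and the lack of information alone does not force it. Suppose that the interdictor just blocks the $k$ cheapest known arcs leaving $s$, or all of them if there are fewer. W.h.p.\ at most $k$ arcs leaving $s$ cost at most $k/2$, and each of them can then be used only once. So every evader pays more than $k/2$ in all but $k$ rounds. $\square$
\end{remark}

\section{Greedy Evaders and Noisy Feedback}\label{sec:greedy}

The \emph{greedy evader} always takes a shortest path in $A\setminus I_t$. Against her, the semi-oracle maximizes $z(A\setminus I)$ over the optimal sets in \eqref{eq:greedy}. Let $L_T^{SP}$ be her total loss in this play.

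\begin{theorem}\label{thm:greedy}
Assume \textup{A1} and $\ln^7n\le k\le n^{1/10}$. Then w.h.p.\ the greedy evader, facing a greedy semi-oracle, pays exactly $z^*$ in all but $O(k^2)$ rounds. Consequently, there is an absolute constant $C'$ such that for $C'k^2\le T\le n\ln n$, w.h.p.
\[
L_T^{SP}/\Lp=\Theta(k/\ln n)\qquad\text{and}\qquad L_T^{SP}/\Lo=\Theta(k/\ln n).
\]
\end{theorem}
\begin{proof}
Almost surely distinct paths with the same ends have distinct costs. Let $X$ be the set of heads of the arcs leaving $s$ of cost at most $2Ck$. Let $Y$ be the set of tails of the arcs entering $f$ of cost at most $2Ck$. W.h.p.\ these are disjoint subsets of $V\setminus\{s,f\}$ of size $O(k)$. They are independent of the costs inside $V\setminus\{s,f\}$. For $x\in X$ and $y\in Y$, let $\Gamma_{xy}$ be the shortest $x$--$y$ path inside $V\setminus\{s,f\}$.

\emph{Step 1: w.h.p.\ every $\Gamma_{xy}$ costs at most $\frac54\ln n$.} Replace each $c_a$ by $-n\ln(1-c_a/n)\ge c_a$, which is exponential with mean $n$, and put $n'=n-2$. As in \cite{Jan}, Dijkstra's algorithm shows that the new distance from $x$ to $y$ is distributed as $\Delta=\sum_{i\le J}E_i$. Here $J$ is uniform on $\{1,\dots,n'-1\}$, $E_i$ is exponential with mean $\mu_i=n/(i(n'-i))$, and all these variables are independent. We have
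\[
\max_i\mu_i=1+o(1),\qquad\sum_i\mu_i^2=O(1),\qquad\sum_{i\le J}\mu_i\le\ln n+\ln\frac{n}{n'-J}+O(1).
\]
Therefore
\[
\mathbb E\,e^{0.9\Delta}=\mathbb E\prod_{i\le J}(1-0.9\mu_i)^{-1}=O(n^{0.9})\cdot\frac1n\sum_{u=1}^{n}\Big(\frac nu\Big)^{0.9}=O(n^{0.9}).
\]
So $\Pr(\Delta>\frac54\ln n)=O(n^{-0.225})$, and there are only $O(n^{0.2})$ pairs $(x,y)$.

\emph{Step 2: w.h.p.\ $\Gamma_{xy}$ and $\Gamma_{x'y'}$ share no node whenever $x\ne x'$ and $y\ne y'$.} Suppose that they meet. Take $\Gamma_{xy}$ together with the parts of $\Gamma_{x'y'}$ before its first and after its last common node. Ignoring directions, this is a tree of cost at most $\frac52\ln n$ that contains the four given nodes. If it has $h$ arcs, then it has at most $(h+1)^4$ possible shapes, and its other nodes can be chosen in at most $n^{h-3}$ ways. By \eqref{eq:simplex}, the expected number of such trees is at most
\[
n^{-3}\sum_h(h+1)^4\frac{(\frac52\ln n)^h}{h!}=O(n^{-1/2}\ln^4n).
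\]
There are only $O(n^{0.4})$ quadruples, which proves the claim.

\emph{Step 3: canonical paths.} Call the path $(s,x),\Gamma_{xy},(y,f)$ \emph{canonical}. By Step~2, any two canonical paths through a node other than $s,f$ have the same $x$ or the same $y$. This has two consequences.

First, every $s$--$f$ path in a union of canonical paths is canonical. Indeed, suppose that it agrees with a canonical path $P$ up to a node $v\ne s,f$, and that its next arc lies on a canonical path $P'$. If $P$ and $P'$ have the same $x$, they agree up to $v$. If they have the same $y$, they agree after $v$. In both cases the extended initial part again belongs to a canonical path.

Second, the canonical paths through a given arc $a$ all have the same first arc or all have the same last arc, because pairwise intersecting edges of a bipartite graph form a star. Denote this common arc by $\varphi(a)$.

\emph{Step 4: the evader uses only canonical paths.} Suppose that $A_{t-1}$ is a union of canonical paths, and put $I'=\varphi(I_t)\subseteq A_{t-1}$. Every canonical path hit by $I_t$ is hit by $I'$. By Step~3, $I'$ is therefore also optimal in \eqref{eq:greedy}.

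Let $P$ be the shortest path in $A\setminus I'$. It costs at most $z^*\le2Ck$, and $I'$ contains only arcs leaving $s$ or entering $f$. So $P$ is canonical, and hence it also avoids $I_t$. The choice of the semi-oracle gives
\[
z(A\setminus I_t)\ge z(A\setminus I')=\ell(P)\ge z(A\setminus I_t).
\]
Thus $P_t=P$ is canonical, and the induction continues.

There are $O(k^2)$ canonical paths. By Lemma~\ref{lem:new}, each of those cheaper than $z^*$ is used at most once. The greedy evader never pays more than $z^*$, which proves the first claim. The second follows from \eqref{eq:zstar} and Theorem~\ref{thm:main}.
\end{proof}

The calibration in Section~\ref{sec:embed} relies on exact cost feedback, whereas the experiments in \cite{KP} also consider noisy costs. A simpler decoy covers that case. Call an interdictor \emph{cutting} if he blocks at most $k$ known arcs and separates $s$ from $f$ in the known network whenever he can. A greedy interdictor is cutting whatever finite cost estimates he uses.

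\begin{proposition}\label{prop:noise}
Assume \textup{A1}, \textup{A2} and $T\le n/\ln^2n$. Then w.h.p.\ one evasion policy has total loss $O(k^2+T\ln^3n)$ against every cutting interdictor.
\end{proposition}
\begin{proof}
Let $N=2^q$ satisfy $T<N\le2T$. Use Lemma~\ref{lem:link}, with $\delta=1$, to build the fast links on $x_0,\dots,x_N$ and one \emph{spare} link from $x_i$ to $x_{i+1}$ for each $i$, all with $\lambda=\ln^2n$. Add $k-q-1$ padding rails with $\lambda=2Ck$. Conditions (L1)--(L3) hold because there are $O(k+T)$ requests and each terminal meets $O(\ln n)$ fast or spare links.

The evader first traverses the $k$ rails, at total cost $O(k^2+T\ln^2n)$. In each later round some spare link is still unused, so the known network has a cut of $k$ arcs. Hence $I_t$ is a cut, and it consists of exactly one arc of each rail. Let $x_i\Rightarrow x_{i+1}$ be the hit link of a unit interval. By Lemma~\ref{lem:short}, $O(q)$ fast links that are not hit lead from $s$ to $x_i$ and from $x_{i+1}$ to $f$. She joins them by the $i$-th spare link and pays $O(\ln^3n)$.
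\end{proof}

\section{Conclusions}\label{sec:concl}

For dense random networks, no initial information and $\ln^7n\le k\le n/\ln^7n$, we have determined the order of the evader's optimal loss under worst-case tie-breaking for every horizon. For $k^2/\ln n\ll T\ll n\ln n$, the matching lower bound uses only the fact that she cannot repeat a cheap path. To first order, this is all that a greedy interdictor achieves in that range.

Two insights follow. For the evader, it pays to reveal many expensive routes early, because they absorb the interdictor's budget and shape his later choices. For the interdictor, the most vital arcs of the observed network can be a poor guide when the evader has selected that network. For the horizons above, the simple rule of Remark~\ref{rem:guard} imposes a loss that is larger by a factor of order $k/\ln n$.

Our results are asymptotic, and the constants are large, so they make no prediction for networks of the size tested in \cite{KP}. The construction also needs continuous costs and exact knowledge of $k$. It would be interesting to remove these assumptions, to allow initial information, and to treat budgets of order $\ln n$ as well as planar or geometric networks.

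\begin{thebibliography}{99}

\bibitem{BGV} M.~O. Ball, B.~L. Golden, and R.~V. Vohra. Finding the most vital arcs in a network. \emph{Operations Research Letters}, 8(2):73--76, 1989.

\bibitem{Bir} G.~Birmpas, J.~Gan, A.~Hollender, F.~J. Marmolejo-Coss\'io, N.~Rajgopal, and A.~A. Voudouris. Optimally deceiving a learning leader in Stackelberg games. arXiv:2006.06566, 2020.

\bibitem{BGPV} G.~Bodwin, F.~Grandoni, M.~Parter, and V.~Vassilevska Williams. Preserving distances in very faulty graphs. In \emph{Proceedings of ICALP}, 2017.

\bibitem{BPS16} J.~S. Borrero, O.~A. Prokopyev, and D.~Saur\'e. Sequential shortest path interdiction with incomplete information. \emph{Decision Analysis}, 13(1):68--98, 2016.

\bibitem{BPS19} J.~S. Borrero, O.~A. Prokopyev, and D.~Saur\'e. Sequential interdiction with incomplete information and learning. \emph{Operations Research}, 67(1):72--89, 2019.

\bibitem{FHNN} T.~Fluschnik, D.~Hermelin, A.~Nichterlein, and R.~Niedermeier. Fractals for kernelization lower bounds. \emph{SIAM Journal on Discrete Mathematics}, 32(1):656--681, 2018.

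\bibitem{Gan} J.~Gan, Q.~Guo, L.~Tran-Thanh, B.~An, and M.~Wooldridge. Manipulating a learning defender and ways to counteract. arXiv:1905.11759, 2019.

\bibitem{GMS} S.~Gerke, B.~F. Mezei, and G.~B. Sorkin. Successive shortest paths in complete graphs with random edge weights. \emph{Random Structures \& Algorithms}, 57(4):1205--1247, 2020.

\bibitem{IW} E.~Israeli and R.~K. Wood. Shortest-path network interdiction. \emph{Networks}, 40(2):97--111, 2002.

\bibitem{Jan} S.~Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. \emph{Combinatorics, Probability and Computing}, 8(4):347--361, 1999.

\bibitem{KP} S.~S. Ketkov and O.~A. Prokopyev. On greedy and strategic evaders in sequential interdiction settings with incomplete information. arXiv:1810.05858, 2018.

\bibitem{Kri} M.~Krivelevich. Expanders -- how to find them, and what to find in them. In \emph{Surveys in Combinatorics 2019}. Cambridge University Press, 2019.

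\bibitem{YBPS} J.~Yang, J.~S. Borrero, O.~A. Prokopyev, and D.~Saur\'e. Sequential shortest path interdiction with incomplete information and limited feedback. \emph{Decision Analysis}, 18(3):218--244, 2021.

\end{thebibliography}
\end{document}
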